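# When Generalized Label Shift Meets Unlabeled Data: Learnability and Polynomial-Time Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under generalized label shift (GLS), the label distribution changes between domains while the class-conditional distributions of an unknown representation do not. Existing theory shows that a learner succeeds once it holds this representation and the right label weights. We ask when such a correction can be *learned without target labels*, and at what computational cost. We study linear representations that discard at most $r$ directions, with arbitrary class-conditional distributions and adversarial shift in the discarded directions. On the theoretical side, the minimax target error equals, within a factor of two, the source Bayes error after the worst erasure of $2r$ directions. On the methodological side, kernel alignment under unknown label shift has a geodesically convex formulation. This gives a polynomial-time algorithm, free of pseudo labels, whose target risk is bounded by a source-only quantity for polynomial predictors of any fixed degree. When that quantity is large, a number of target labels independent of the dimension suffices. Hardness results show that the alignment guarantee is essentially optimal in the kernel degree, and that label shift makes alignment strictly harder.

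## 1 Introduction

Domain adaptation transfers a predictor from a labeled source domain $P$ to an unlabeled target domain $Q$. GLS is a standard model for this problem [2]–[5]. It allows $P_Y\ne Q_Y$ and asks only that some representation $Z=g(X)$ satisfy $P_{Z|Y}=Q_{Z|Y}$. Luo and Ren [1] showed that a representation alone cannot remove such a shift, whereas a conditionally invariant representation together with the true label weights can.

Both ingredients are defined through target labels, which the learner does not have. The algorithm of [1] substitutes pseudo labels and runs a nonconvex alternating minimization, with no guarantee on the outcome. Wu et al. [6] note that it is not known how to identify conditionally invariant components reliably with GLS algorithms. Two questions therefore remain. For which source distributions can GLS be corrected from unlabeled target data? Can the correction be computed efficiently?

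We answer them for linear $g$, the setting of Gong et al. [3]. The input $X$ may itself be the output of a fixed feature extractor, and the predictors are nonlinear. We assume no parametric model, no independence between stable and unstable features, and no randomness in the shift. The contributions are as follows.

- **A characterization of learnability.** A shift in $r$ unknown directions can be corrected if and only if the label survives the erasure of any $2r$ directions (Thm. 1).
- **A polynomial-time correction.** We give an alignment objective all of whose critical points are global minima. Each of them aligns the domains under the *true* label weights, although these weights do not appear in the objective (Thm. 2). This yields an end-to-end bound on the target risk (Thm. 3).
- **A guarantee without the erasure condition.** Polynomially many target labels in $r$ and the number of classes suffice to compete with the best predictor on the invariant subspace (Thm. 4).
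- **Computational limits.** With unrestricted predictors, correction is NP-hard even when it is statistically easy. Alignment has a constant-factor approximation when the label weights are known, and none when they are unknown unless $\mathrm P=\mathrm{NP}$ (Thm. 5).

Sec. 2 fixes notation and reviews earlier work. Sec. 3 states the results, Sec. 4 gives the algorithm, Sec. 5 works through an example, and Sec. 6 concludes. All proofs are in the supplementary material at the end.

## 2 Preliminary

**Notations.** Let $X\in\mathbb R^d$ and $Y\in[K]$ with $K\ge2$. Write $P_y=P_{X|Y=y}$ and $Q_y=Q_{X|Y=y}$. For a prior $q$, let $P^q$ have label distribution $q$ and conditionals $P_y$. This is the reweighted source of [1], with $w=q/p_Y$.

The learner knows a closed convex set $\Lambda$ of priors that contains $Q_Y$. In algorithmic statements, $\Lambda$ is an explicitly given polytope. Put $p=\dim\operatorname{span}\Lambda$. Thus $p=1$ when the target prior is known, and $p=K$ when it is arbitrary.

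The orthogonal projector onto a subspace $V$ is $\Pi_V$. Unmarked norms are Euclidean or operator norms. The misclassification probability is $\operatorname{err}_Q$. The squared risk of $f:\mathbb R^d\to\mathbb R^K$ is $R_Q(f)=\mathbb E_Q\|f(X)-\mathbf 1_Y\|^2$, where $\mathbf 1_y$ is the one-hot vector. It satisfies $\operatorname{err}_Q(\arg\max f)\le2R_Q(f)$.

The kernel $(1+x^\top x')^t$ has feature map $\phi_t(x)=(1,x)^{\otimes t}$ and mean embedding $\mathbf m(P_y)=\mathbb E_{P_y}\phi_t(X)$. For a $d\times d$ matrix $A$, let $\Gamma(A)=(1\oplus A)^{\otimes t}$. Then
$$\phi_t(Ax)=\Gamma(A)\phi_t(x),\qquad \Gamma(CA)=\Gamma(C)\Gamma(A),\qquad \|\Gamma(A)\|=\max(1,\|A\|)^t .$$
The maximum mean discrepancy on $V$ is $\operatorname{MMD}_V(P_y,Q_y)=\|\Gamma(\Pi_V)(\mathbf m(P_y)-\mathbf m(Q_y))\|$. For even $t$ and $B\ge1$, the predictors of degree $t/2$ on the representation $Ax$ are
$$\mathcal F_B(A)=\Big\{f:\ f_y(x)=\langle\theta_y,\phi_{t/2}(Ax)\rangle,\ \sum_y\|\theta_y\|^2\le B^2\Big\}.$$
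We write $\mathcal F_B(V)$ for $\mathcal F_B(\Pi_V)$.

### 2.1 Dataset Shift Theory

**Generalization Bounds.** The bounds in [1], [4], [5], [7] contain a joint error or a conditional discrepancy, and these terms depend on target labels. They cannot simply be dropped, since marginal alignment may flip the labels [8].

**Identifiability.** Positive results assume linear independence or cluster conditions that involve the unobserved target conditionals [2]–[5], several labeled sources [6], or a linear structural causal model [10]. Sparse joint shift [9] is a different model, in which the label and a few coordinates are reweighted jointly. The closest result to Thm. 4 is that of Ha and Chen [11]. For linear predictors in linear causal models, they show that the number of target labels scales with the dimension of the intervention.

### 2.2 Invariant Representation Learning

**Linear Alignment.** Minimizing MMD over linear projections is a nonconvex problem studied in [3], [12]. Dharmakeerthi et al. [13] analyze the local optima of a quadratic MMD objective in a linear causal model. Provable feature matching is also known for Gaussian models with several labeled environments [14]. Limits on learning invariances from several environments are studied in [15], [16]. To our knowledge, no earlier polynomial-time method corrects GLS from an unlabeled target for general class-conditional distributions.

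**Borrowed Ideas.** Geodesic convexity of tensor norms is due to Kempf and Ness [17], and its algorithmic theory is developed in [18]. For one tensor and exact alignment, the inequality behind Thm. 2(b) is essentially Derksen's bound of the $G$-stable rank by the slice rank [19]. Our additions are the determinant that handles unknown label weights, the stability under sampling error, and the connection to target risk. Transferring squared differences of polynomials by moment matching follows Klivans et al. [20]. The upper bound in Thm. 1 uses the triangle inequality argument of [7].

## 3 Theoretical Results

**Motivation.** A code corrects $r$ errors at unknown positions exactly when it corrects $2r$ erasures at known positions. We show that GLS obeys the same law, with the source distribution in the role of the code. We then construct an efficient decoder. Throughout, $r\ge1$.

**Definition 1 (Rank-$r$ GLS).** A target $Q$ belongs to $\mathcal Q_r$ if $q=Q_Y\in\Lambda$ and there is a subspace $V^*$ of codimension at most $r$ such that $(\Pi_{V^*}X,Y)$ has the same law under $Q$ and $P^q$.

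The component of $X$ orthogonal to $V^*$ may depend arbitrarily on the label and on the remaining features. The learner knows neither $V^*$ nor $q$.

**Definition 2 (Erasure error and erasure risk).** With suprema over $q\in\Lambda$ and $\operatorname{codim}V\le m$, define
$$\mathcal E_m=\sup_{q,V}\ \inf_h\ \operatorname{err}_{P^q}(h\circ\Pi_V),\qquad \mathcal R_m=\sup_{q,V}\ \min_{f\in\mathcal F_B(V)}R_{P^q}(f).$$
The infimum is over all measurable classifiers.

Neither quantity involves the target. They are small when the source encodes the label redundantly.

### 3.1 Sufficiency and Necessity of Redundancy

Suppose that the learner knows $P$ and $Q_X$ exactly and may output a randomized classifier. Let $\mathcal M_r$ be the infimum, over all such learners, of the worst target error over $\mathcal Q_r$.

**Theorem 1 (Learnability of GLS).** *For every source distribution, the following hold.*

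*(a) The minimax error satisfies*
$$\frac{K}{2(K-1)}\,\mathcal E_{2r}\ \le\ \mathcal M_r\ \le\ 2\,\mathcal E_{2r}.$$
*The upper bound is achieved by reweighted marginal alignment. Choose any $q'\in\Lambda$ and any $V$ of codimension at most $r$ such that $\Pi_VX$ has the same law under $Q$ and $P^{q'}$. Then draw the prediction from $P^{q'}(Y\mid\Pi_VX)$.*

*(b) The marginal $Q_X$ determines $Q_Y$ throughout $\mathcal Q_r$ if and only if, for every $W$ of codimension at most $2r$, distinct priors $q\in\Lambda$ give distinct laws of $\Pi_WX$ under $P^q$.*

**Remark 1.** If $V^*$ is known to lie in a given family of subspaces, the same proof applies with erasures restricted to the intersections $V\cap V'$ of two members of that family.

**Implications Compared with Existing Bounds.** The sufficiency and necessity theorems of [1] describe properties of a given correction. Thm. 1 describes when a correction can be found. It also shows that, in the worst case, no use of pseudo labels improves on reweighted marginal alignment by more than a factor of four.

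### 3.2 Tractability of GLS Correction

The rule in Thm. 1 searches jointly over subspaces and priors. We replace this search by one optimization over invertible matrices. Define a linear map on $\operatorname{span}\Lambda\cong\mathbb R^p$ by
$$Da=\sum_y a_y\big(\mathbf m(Q_X)-\mathbf m(P_y)\big).\tag{1}$$
For a prior $a$, we have $\|\Gamma(\Pi_V)Da\|=\operatorname{MMD}_V(Q_X,P^a_X)$. The objective is
$$\mathcal L(A)=\underbrace{\mu\log\det\!\big(I_p+\lambda^{-1}D^\top\Gamma(A^\top A)D\big)}_{\text{volume of the discrepancies}}+\underbrace{\operatorname{tr}(A^\top A)-\log\det(A^\top A)-d}_{\text{cost of discarding directions}}.\tag{2}$$
Its gradient $\nabla(A)$ is the symmetric matrix such that $\frac{d}{ds}\mathcal L(e^{sH/2}A)\big|_{s=0}=\operatorname{tr}(\nabla(A)H)$ for all symmetric $H$.

The next theorem holds for every linear map $D$ from $\mathbb R^p$ to a finite direct sum of copies of $(\mathbb R^{1+d})^{\otimes t}$, with $\Gamma$ acting on each copy.

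**Theorem 2 (Alignment without spurious critical points).** *Let $\lambda>0$, $0<\xi\le1/4$ and $\mu=(1+\xi)^2r$.*

*(a) The objective $\mathcal L$ is geodesically convex in $A^\top A$. Every critical point is a global minimum.*

*(b) Suppose that $\|\nabla(A)\|\le\xi$. Let $\hat V$ be the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\xi$. Then*
$$\operatorname{codim}\hat V\le(1+9\xi)\,tpr .$$
*Moreover, for every $V$ of codimension at most $r$ and every $a$ with $\|a\|\le1$,*
$$\|\Gamma(\Pi_{\hat V})Da\|^2\le(1+1/\xi)^{t+1}\big(\lambda+\|\Gamma(\Pi_V)Da\|^2\big).\tag{3}$$

*(c) Starting from $A=I$, the rank-one updates of Sec. 4 reach such a point within $O\big(r^2p^3t^2\xi^{-2}\log(2+\|D\|^2/\lambda)\big)$ steps.*

Eq. (3) applies in particular to the unknown pair $(V^*,q)$. This removes the circular dependence between learning the representation and estimating the weights. The representation is learned first, and the weights are estimated once afterwards.

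**Remark 2.** When all domains are labeled, take $p=1$ and let $D$ list the differences of class-conditional embeddings over all classes and pairs of domains. If a common invariant subspace has codimension $r$, Thm. 2 achieves conditional alignment by discarding at most $(1+9\xi)tr$ directions. This bound does not depend on the number of classes or domains.

**Theorem 3 (Polynomial-time GLS correction).** *Let $t\ge2$ be even, and let $\|X\|\le1$ in both domains. Suppose that $q=Q_Y\in\Lambda$, and that some $V^*$ of codimension at most $r$ satisfies $\operatorname{MMD}_{V^*}(P_y,Q_y)\le\delta$ whenever $q_y>0$.*

*Given $n$ samples from each $P_y$ and $n$ samples from $Q_X$, Alg. 1 returns $(\hat V,\hat q,\hat f)$ in polynomial time. With probability at least $1-\beta$, the following hold for*
$$\zeta=2^{O(t)}\Big(\delta+\sqrt{\log(2K/\beta)/n}\Big).$$

*(a) The target risk satisfies*
$$R_Q(\hat f)\le4\,\mathcal R_{4tpr}+B^2\zeta .$$

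*(b) Every $f\in\mathcal F_B(\hat V\cap V^*)$ satisfies*
$$\sqrt{R_Q(\hat f)}\le\sqrt{R_{P^q}(f)}+\sqrt{R_{P^{\hat q}}(f)-\min_{\mathcal F_B(\hat V)}R_{P^{\hat q}}}+B\sqrt\zeta .$$

*(c) Suppose that $\operatorname{MMD}_V(P^a_X,P^{a'}_X)\ge\sigma\|a-a'\|_1$ for all $a,a'\in\Lambda$ and all $V$ of codimension at most $4tpr$. Then $\|\hat q-q\|_1\le\zeta/\sigma$.*

Exact GLS gives $\delta=0$, and then the bound in (a) contains no target quantity. Part (b) covers noisy labels. If $\hat q$ is accurate and erasing $r$ further directions costs little on the source, the leading constant is close to one. Part (c) extends black-box shift estimation [21] to an unknown conditional shift, and it does not require the classes to be separable. The dimension enters the bounds only through $B$ and $\sigma$.

### 3.3 Beyond Redundancy: A Semi-Supervised Setting

When $\mathcal E_{2r}$ is large, Thm. 1 shows that target labels are needed. The next result shows that few suffice.

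**Theorem 4 (Dimension-free label complexity).** *Fix an even $t$ and let $\epsilon,\beta\in(0,1/2)$. Let $Q\in\mathcal Q_r$, with $\|X\|\le1$ in both domains. There is an algorithm that uses $\operatorname{poly}(r,B/\epsilon)\log(K/\beta)$ samples from each $P_y$ and from $Q_X$, together with*
$$\epsilon^{-1}\operatorname{poly}\!\big(r,\ p,\ \log(B/(\epsilon\beta))\big)$$
*labeled target samples, and with probability at least $1-\beta$ returns $\tilde f$ satisfying*
$$R_Q(\tilde f)\le5\min_{f\in\mathcal F_B(V^*)}R_Q(f)+\epsilon .$$

The subspace $V^*$ has up to $r(d-r)$ free parameters, and standard kernel bounds need $\operatorname{poly}(B)$ labels. Here the label count does not involve $d$ and is polylogarithmic in $B$. The proof is a list-decoding argument: unlabeled data reduce the problem to a list of predictors whose length is independent of $d$. The running time is polynomial in $d$, but not in $r$ or $p$.

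### 3.4 Computational Limits of GLS Correction

**Theorem 5 (Hardness).** *Fix constants $C\ge2$ and $\eta>0$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves target error at most $1/3$, with probability at least $2/3$, on all binary rank-$r$ GLS instances with $\mathcal E_{Cr}\le2^{-r}$. This holds without label shift, and for learners that output arbitrary circuits.*

*(b) Fix $t\ge3$. Given finitely supported $P_y,Q_y$ that satisfy rank-$r$ GLS, it is NP-hard to find $V$ with*
$$\operatorname{codim}V\le(t-1-\eta)r\qquad\text{and}\qquad\max_y\operatorname{MMD}_V(P_y,Q_y)\le(t\sqrt d)^{-t}.$$
*Under the unique games conjecture, the same holds with $(t-\eta)r$ for every $t\ge2$.*

*(c) Let $t=2$ and let $\Lambda$ be the whole simplex. Given finitely supported $P_y$ and $Q_X$ with $Q\in\mathcal Q_r$, it is NP-hard to find $V$ and $a\in\Lambda$ with*
$$\operatorname{codim}V\le Cr\qquad\text{and}\qquad\operatorname{MMD}_V(Q_X,P_X^a)\le d^{-3}/5 .$$

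By (a), Thm. 1 has no efficient counterpart without a further restriction, such as the degree bound in Thm. 3. By (b), the factor $t$ in Remark 2 is essentially optimal.

Part (c) isolates the computational cost of label shift. With $a$ known, Thm. 2 attains the factor $2+\eta$. With $V$ known, finding $a$ is a convex problem. With both unknown, no constant factor is attainable. Parts (b) and (c) concern the alignment step rather than prediction, and we do not show that the linear dependence on $p$ is optimal.

## 4 Learning Framework and Algorithm

**Learning Framework.** The output is a triplet of the kind used in [1]: the transformation $\Pi_{\hat V}$, the predictor $\hat f$, and the weight $\hat q/p_Y$. Let $\hat D$ and $\hat P^a$ be the empirical versions of $D$ and $P^a$, and put
$$\nu=2^{t/2}\,\frac{1+\sqrt{2\log((K+1)/\beta)}}{\sqrt n}.$$

> **Algorithm 1: Volume-based GLS correction**
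>
> **Input:** labeled source data, unlabeled target data, and $r,t,B,\Lambda,\beta$.
>
> 1. Set $\xi=1/4$, $\mu=(1+\xi)^2r$, $\lambda=\nu^2$, $\eta=\xi/(\mu p^2t^2+4)$ and $A=I$. Use $\hat D$ in Eq. (2).
> 2. While $\nabla(A)$ has a unit eigenvector $v$ whose eigenvalue $\gamma$ satisfies $|\gamma|>\xi$, update
> $$A\leftarrow\exp\!\big(-\tfrac\eta2\operatorname{sign}(\gamma)\,vv^\top\big)A .$$
> 3. Let $\hat V$ be the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\xi$.
> 4. Let $\hat q$ minimize $\|\Gamma(\Pi_{\hat V})\hat Da\|^2$ over $a\in\Lambda$.
> 5. Let $\hat f$ minimize $R_{\hat P^{\hat q}}$ over $\mathcal F_B(\hat V)$.

**Algorithm.** No tensor is formed explicitly. By Eq. (4) below, the gradient needs only the quantities $(1+z^\top z')^t$ and $t(1+z^\top z')^{t-1}zz'^\top$ for transformed samples $z=Ax$ and $z'=Ax'$.

Steps 4 and 5 are convex programs with quadratic objectives, and the representer theorem reduces Step 5 to $K^2n$ variables. Counting arithmetic operations and eigendecompositions, the cost is polynomial in $n,d,K,t,\log B$ and the description of $\Lambda$. We treat both programs as solved exactly. An error of $\nu^2$ in their objective values changes only the constant in $\zeta$.

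## 5 Analytical Example

We report no experiments. The following example shows that the guarantee can be strong where every source-only method fails. Let $Y\in\{\pm1\}$, let $\Lambda$ contain all priors, and let $P_y$ be uniform on $\{ye_1/2,\dots,ye_d/2\}$.

**Proposition 1.** *For this source, the following hold.*

*(a) Every classifier chosen without target data has error at least $1/2$ on some target in $\mathcal Q_1$ supported in the unit ball.*

*(b) For $t=6$ and $B=6\sqrt d$, we have $\mathcal R_m\le8m/d$.*

By Thm. 3, with $n=d^4$ and constant $\beta$, Alg. 1 has error $O(r/d)$ on every target in $\mathcal Q_r$ supported in the unit ball. Thus one shifted direction defeats all source-only methods, while unlabeled target data allow a small constant fraction of all directions to shift.

## 6 Conclusions

For linear invariant representations, GLS is correctable from unlabeled data exactly when the source encodes the label redundantly. For polynomial predictors, a geodesically convex objective carries out the correction, at the price of requiring redundancy against $O(tpr)$ erasures instead of $2r$. Without redundancy, a dimension-free number of target labels suffices. The best dependence on $p$ attainable in polynomial time remains open, as does an extension to structured families of nonlinear representations.

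## Supplementary Material

### A. Proof of Theorem 1

**Upper bound.** An aligned pair $(V,q')$ exists, because $(V^*,q)$ is one. Let $\hat Y$ be the prediction. Then $(\Pi_VX,\hat Y)$ has the law that $(\Pi_VX,Y)$ has under $P^{q'}$.

Put $W=V\cap V^*$, which has codimension at most $2r$. For every classifier $h$,
$$\begin{aligned}\Pr[\hat Y\ne Y]&\le\Pr[\hat Y\ne h(\Pi_WX)]+\Pr[h(\Pi_WX)\ne Y]\\&=\operatorname{err}_{P^{q'}}(h\circ\Pi_W)+\operatorname{err}_{P^q}(h\circ\Pi_W)\\&=2\operatorname{err}_{P^{(q+q')/2}}(h\circ\Pi_W).\end{aligned}$$
Since $(q+q')/2\in\Lambda$, taking the infimum over $h$ gives the bound $2\mathcal E_{2r}$.

**Gluing.** Let $W$ have codimension at most $2r$, and write $W=V_1\cap V_2$ with $\operatorname{codim}V_i\le r$. Suppose that $(X_i,Y_i)\sim P^{q_i}$, with $q_i\in\Lambda$, are coupled so that $\Pi_WX_1=\Pi_WX_2$.

Then $X_1-X_2\in V_1^\perp+V_2^\perp$. Write $X_1-X_2=u_1-u_2$, where each $u_i\in V_i^\perp$ is a linear function of $X_1-X_2$, and set $X=X_1-u_1=X_2-u_2$. We have $\Pi_{V_i}X=\Pi_{V_i}X_i$. Hence the laws of $(X,Y_1)$ and $(X,Y_2)$ both belong to $\mathcal Q_r$, and they have the same marginal.

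**Lower bound.** Fix such a $W$ and a prior $q\in\Lambda$. Draw $Z$ from the law of $\Pi_WX$ under $P^q$. Put $\pi_y=P^q(Y=y\mid Z)$ and $e(Z)=1-\max_y\pi_y$.

Divide a circle of length one into arcs of lengths $\pi_y$. Let $Y_1$ and $Y_2$ be the labels of a uniform point and of its antipode. Given $Z$, each has law $\pi$, and
$$\Pr[Y_1\ne Y_2\mid Z]=1-\sum_y(2\pi_y-1)_+=\min\{1,2e(Z)\}\ge\frac K{K-1}\,e(Z).$$
The last step uses $e(Z)\le(K-1)/K$.

Draw $X_i$ from $P^q(\cdot\mid Z,Y_i)$ and glue. A learner returns the same classifier on the two resulting targets, and its two errors sum to at least $\Pr[Y_1\ne Y_2]$. Since $\mathbb E\,e(Z)$ is the Bayes error on $W$, taking the supremum over $W$ and $q$ proves (a).

**Part (b).** Suppose that two targets in $\mathcal Q_r$ have the same marginal, with subspaces $V_1,V_2$ and priors $q_1,q_2$. Then $P_X^{q_1}$ and $P_X^{q_2}$ have the same projection on $V_1\cap V_2$, so the stated condition gives $q_1=q_2$. Conversely, if distinct priors give the same projection on some $W$, gluing produces two targets with these priors and a common marginal. ∎

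### B. Proof of Theorem 2

For symmetric $H$, let $N(H)$ be the sum, over the $t$ tensor factors, of $0\oplus H$ acting on that factor. Then $\Gamma(e^{sH})=e^{sN(H)}$ and $\|N(H)\|\le t\|H\|$. Also $N(H)\succeq0$ whenever $H\succeq0$. With $G=\Gamma(A)D$,
$$\mathcal L(e^{sH/2}A)=\mu\log\det\!\big(I+\lambda^{-1}G^\top e^{sN(H)}G\big)+\operatorname{tr}(e^{sH}AA^\top)-s\operatorname{tr}H+\text{const}.$$

**(a)** Work in an orthonormal eigenbasis of $N(H)$, with eigenvalues $n_i$. Let $G_{\mathcal I}$ consist of the rows of $G$ indexed by a set $\mathcal I$. Expansion in principal minors gives
$$\det\!\big(I+\lambda^{-1}G^\top e^{sN(H)}G\big)=\sum_{|\mathcal I|\le p}\lambda^{-|\mathcal I|}\det(G_{\mathcal I}G_{\mathcal I}^\top)\,e^{s\sum_{i\in\mathcal I}n_i}.$$
The coefficients are nonnegative. The second derivative of the logarithm is therefore the variance of a variable bounded by $pt\|H\|$, and it lies in $[0,p^2t^2\|H\|^2]$.

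The trace term is also convex in $s$. Thus $\mathcal L$ is convex along each geodesic $A^\top e^{sH}A$. Every positive definite matrix lies on such a geodesic, so a critical point is a global minimum.

**The gradient.** Put $S=G(\lambda I+G^\top G)^{-1}G^\top$. Then $S\succeq0$ and $\operatorname{tr}S\le p$. Define a symmetric matrix $\rho$ by $\operatorname{tr}(\rho H)=\operatorname{tr}(N(H)S)$. Differentiating at $s=0$ and using the properties of $N$ gives
$$\nabla(A)=\mu\rho+AA^\top-I,\qquad\rho\succeq0,\qquad\operatorname{tr}\rho\le tp.\tag{4}$$

**(b)** Let $v$ be a unit eigenvector of $AA^\top$ with eigenvalue below $\xi$. Since $\nabla(A)\succeq-\xi I$, we have $\mu v^\top\rho v\ge1-2\xi$. The matrices $AA^\top$ and $A^\top A$ have the same spectrum, so
$$\operatorname{codim}\hat V\le\frac{\mu tp}{1-2\xi}=\frac{(1+\xi)^2}{1-2\xi}\,tpr\le(1+9\xi)tpr .$$
From $\nabla(A)\preceq\xi I$ we also obtain
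$$\mu\rho\preceq(1+\xi)I,\qquad\|A\|^2\le1+\xi.\tag{5}$$

Fix $V$ and $a$. Put $b=Ga$, $\delta_V=\|\Gamma(\Pi_V)Da\|$, $U=AV^\perp$ and $\Pi=I-\Pi_U$. Since $\Pi A=\Pi A\Pi_V$,
$$\|\Gamma(\Pi)b\|^2=\|\Gamma(\Pi A)\Gamma(\Pi_V)Da\|^2\le(1+\xi)^t\delta_V^2 .$$
Commuting orthogonal projectors $E_j$ satisfy $I-\prod_j(I-E_j)\preceq\sum_jE_j$. Taking $E_j$ to be $0\oplus\Pi_U$ on the $j$th factor gives $I-\Gamma(\Pi)\preceq N(\Pi_U)$. Hence
$$b^\top N(\Pi_U)b\ge\|b\|^2-(1+\xi)^t\delta_V^2.\tag{6}$$

For every $z$, the Cauchy–Schwarz inequality gives
$$(z^\top Ga)^2\le z^\top Sz\cdot a^\top(\lambda I+G^\top G)a\le z^\top Sz\,(\lambda+\|b\|^2).$$
Thus $S\succeq bb^\top/(\lambda+\|b\|^2)$. This is the step that treats all weight vectors at once. Together with (5), (6) and $\dim U\le r$, it gives
$$\frac{\|b\|^2-(1+\xi)^t\delta_V^2}{\lambda+\|b\|^2}\le\operatorname{tr}(N(\Pi_U)S)=\operatorname{tr}(\rho\Pi_U)\le\frac{(1+\xi)r}\mu=\frac1{1+\xi}.$$
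Rearranging, $\xi\|b\|^2\le\lambda+(1+\xi)^{t+1}\delta_V^2$.

Finally, $C=\Pi_{\hat V}A^{-1}$ satisfies $\|C\|^2\le1/\xi$ by the definition of $\hat V$. Therefore $\|\Gamma(\Pi_{\hat V})Da\|^2=\|\Gamma(C)b\|^2\le\xi^{-t}\|b\|^2$, which proves (3).

**(c)** Consider one update, with $H=-\operatorname{sign}(\gamma)vv^\top$ and $\eta=\xi/(\mu p^2t^2+4)$. The derivative of $\mathcal L(e^{sH/2}A)$ at $s=0$ is $-|\gamma|$. By (4), $v^\top AA^\top v\le1+|\gamma|$. Since $e^\eta\le2$, the second derivative on $[0,\eta]$ is at most
$$\mu p^2t^2+2(1+|\gamma|)\le(\mu p^2t^2+4)|\gamma|/\xi=|\gamma|/\eta .$$
Each update therefore lowers $\mathcal L$ by at least $\eta\xi/2$. We have $\mathcal L\ge0$ and $\mathcal L(I)\le\mu p\log(1+\|D\|^2/\lambda)$, which bounds the number of updates. ∎

### C. Proof of Theorem 3

On the unit ball, $\|\phi_t(x)\|\le2^{t/2}$. Each empirical mean embedding therefore has expected error at most $2^{t/2}/\sqrt n$. By McDiarmid's inequality and a union bound, with probability at least $1-\beta$ all $K+1$ embeddings have error at most $\nu$. We work on this event. In particular, $\|(\hat D-D)a\|\le2\nu$ for every $a\in\Lambda$.

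**Lemma 1 (Transfer).** *Let $\|A\|\le1$ and $a\in\Lambda$ satisfy $\|\Gamma(A)Da\|\le\tau$. Let $\hat f$ minimize $R_{\hat P^a}$ over $\mathcal F_B(A)$. Then every $f\in\mathcal F_B(A)\cap\mathcal F_B(V^*)$ satisfies*
$$\sqrt{R_Q(\hat f)}\le\sqrt{R_{P^q}(f)+4B^2\delta}+\sqrt{R_{P^a}(f)-\min_{\mathcal F_B(A)}R_{P^a}+4B^2(\tau+3\nu)}.$$
*Consequently,*
$$R_Q(\hat f)\le4R_{P^{(q+a)/2}}(f)+8B^2(\delta+\tau+3\nu).\tag{7}$$

*Proof.* Let $f,f'\in\mathcal F_B(A)$ have coefficients $\theta,\theta'$. Then
$$\|f(x)-f'(x)\|^2=\langle\Theta,\Gamma(A)\phi_t(x)\rangle,\qquad\Theta=\sum_y(\theta_y-\theta_y')^{\otimes2},\qquad\|\Theta\|\le4B^2 .$$
The constant maps $\mathbf 1_y$ belong to $\mathcal F_B(A)$, so this representation also covers the loss on each class. It holds equally with $\Pi_{V^*}$ in place of $A$. It gives three estimates:

- $|R_{\hat P^a}-R_{P^a}|\le4B^2\nu$ on $\mathcal F_B(A)$;
- $R_Q(f)\le R_{P^q}(f)+4B^2\delta$;
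- $\mathbb E_Q\|\hat f-f\|^2\le\mathbb E_{\hat P^a}\|\hat f-f\|^2+4B^2(\tau+\nu)$.

The class $\mathcal F_B(A)$ is convex, so first-order optimality of $\hat f$ gives
$$\mathbb E_{\hat P^a}\|\hat f-f\|^2\le R_{\hat P^a}(f)-R_{\hat P^a}(\hat f)\le R_{P^a}(f)-\min_{\mathcal F_B(A)}R_{P^a}+8B^2\nu .$$
The first claim now follows from the triangle inequality in $L^2(Q)$. For (7), use $(u+v)^2\le2u^2+2v^2$ and the linearity of the risk in the prior. ∎

We have $Dq=\sum_yq_y(\mathbf m(Q_y)-\mathbf m(P_y))$, so $\|\Gamma(\Pi_{V^*})\hat Dq\|\le\delta+2\nu$. Apply Thm. 2 to $\hat D$ with $\xi=1/4$, $\lambda=\nu^2$, $V=V^*$ and $a=q$. This gives
$$\|\Gamma(\Pi_{\hat V})\hat Dq\|\le5^{(t+1)/2}(\delta+3\nu).$$
By Step 4, the same bound holds for $\hat q$. Hence
$$\|\Gamma(\Pi_{\hat V})Da\|\le\tau:=5^{(t+1)/2}(\delta+4\nu)\qquad\text{for }a\in\{q,\hat q\}.$$

The subspace $W=\hat V\cap V^*$ has codimension at most $\frac{13}4tpr+r\le4tpr$. Moreover, $\mathcal F_B(W)\subseteq\mathcal F_B(\hat V)\cap\mathcal F_B(V^*)$. Put $\zeta=8(\delta+\tau+3\nu)$, and apply Lemma 1 with $A=\Pi_{\hat V}$ and $a=\hat q$.

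The first claim of the lemma gives (b). For (a), use (7) with the best $f\in\mathcal F_B(W)$ for the prior $(q+\hat q)/2$. For (c),
$$\sigma\|\hat q-q\|_1\le\operatorname{MMD}_{\hat V}(P_X^{\hat q},P_X^q)\le2\tau\le\zeta .$$
The running time follows from Thm. 2(c) and Sec. 4. ∎

### D. Proof of Theorem 4

Constants and polynomials in this section depend on $t$.

**Lemma 2 (List decoding).** *Let $T\in(\mathbb R^{1+d})^{\otimes t}$ be symmetric with $\|T\|\le1$, and let $\alpha\in(0,1/2)$. There is a threshold $\alpha_0=\alpha/\operatorname{poly}(r,\log(1/\alpha))$, independent of $T$, with the following property. One can compute a list of at most $\exp(\operatorname{poly}(r,\log(1/\alpha)))$ invertible contractions such that, whenever $\operatorname{codim}V\le r$ and $\|\Gamma(\Pi_V)T\|\le\alpha_0$, some listed $A$ satisfies*
$$\|\Gamma(A)T\|\le\alpha,\qquad\|\Pi_VA^{-1}\|^t\le2 .$$

The second inequality says that $A$ preserves $V$, which Thm. 2 does not guarantee.

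*Proof.* For an integer $J\ge1$, put
$$\eta^2=\frac1{3tJ},\qquad\gamma=\frac{\eta^2}{64tr},\qquad\kappa=\frac{\gamma^{t+1}}{t+1},\qquad\alpha_0=\alpha\sqrt\kappa .$$
Since $1/\kappa$ is polynomial in $r$ and $J$, we can choose $J=O(r\log(2r/\alpha))$ with
$$2^J>\big(1+3J/(\kappa\alpha^2)\big)^r.\tag{8}$$

*Construction.* We grow a tree of depth at most $J$ with root $I$. At a node $A$, put $T'=\Gamma(A)T$. If $\|T'\|\le\alpha$, add $A$ to the list and stop there.

Otherwise, let $Z(T')$ be the $d\times(1+d)^{t-1}$ matrix obtained by flattening $T'$ along its first factor and deleting the row of the constant coordinate. Let $E$ be the span of its left singular vectors with squared singular value at least $\kappa\|T'\|^2$. Then $\dim E\le1/\kappa$. The children of $A$ are the matrices $(I-vv^\top/2)A$, where $v$ ranges over an $\eta/2$-net of the unit sphere of $E$. The list has at most $(5/\eta)^{J/\kappa}$ members.

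*A good child exists.* Fix $V$ as in the statement, and a node with $\|T'\|>\alpha$. Put $U=AV^\perp$. Decompose $T'=\sum_{j=0}^tT_j'$ orthogonally, where $T_j'$ has exactly $j$ factors in $U$ and the others in its orthogonal complement. As in Sec. B, $\|T_0'\|\le\|\Gamma(\Pi_V)T\|\le\alpha_0$.

Choose $j$ to maximize $\gamma^j\|T_j'\|^2$. Then
$$\|T_j'\|^2\ge\frac{\gamma^t}{t+1}\|T'\|^2=\frac\kappa\gamma\|T'\|^2>\alpha_0^2 .$$
Hence $j\ge1$, and $\|T_{j-1}'\|^2\le\gamma\|T_j'\|^2$.

Let $F$ project onto the $(t-1)$-tensors with exactly $j-1$ factors in $U$. By the symmetry of $T'$,
$$\|\Pi_UZ(T')F\|_{\rm F}^2=\tfrac jt\|T_j'\|^2,\qquad\|(I-\Pi_U)Z(T')F\|_{\rm F}^2\le\|T_{j-1}'\|^2 .$$
The first matrix has rank at most $r$. So some unit vector $\psi$ gives a vector $x=Z(T')F\psi$ with $\|x\|^2\ge\|T_j'\|^2/(tr)$. This vector satisfies
$$\operatorname{dist}(x,U)^2\le\gamma\|T_j'\|^2,\qquad\operatorname{dist}(x,E)^2\le\kappa\|T'\|^2\le\gamma\|T_j'\|^2 .$$
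Both distances are at most $\eta\|x\|/8$. Thus $\Pi_Ex/\|\Pi_Ex\|$ is within $\eta/2$ of $U$, and some net point $v$ is within $\eta$ of $U$. Starting at the root, follow such children.

*The branch preserves $V$.* For $z\in V$, the vector $A^{-\top}z$ is orthogonal to $U$. A step multiplies it by $I+vv^\top$, which multiplies its squared norm by at most $1+3\eta^2$. After at most $J$ steps, $\|\Pi_VA^{-1}\|^2\le e^{1/t}$. Hence $\|\Pi_VA^{-1}\|^t\le2$.

*The branch stops.* Let the columns of $O$ be an orthonormal basis of $V^\perp$, and put $\Psi=\det(O^\top A^\top AO)$. Initially $\Psi=1$. Each step multiplies $\Psi$ by $1-\frac34\|\Pi_Uv\|^2\le\frac12$.

To bound $\Psi$ from below, note that $v\in E$ implies $v=Z(T')\psi'$ for some $\psi'$ with $\|\psi'\|^2\le1/(\kappa\alpha^2)$. We also have
$$Z(T')=A\,Z(T)\,(1\oplus A^\top)^{\otimes(t-1)},$$
and the last two factors are contractions. Therefore $\|A^{-1}v\|^2\le1/(\kappa\alpha^2)$.

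A step adds $3A^{-1}vv^\top A^{-\top}$ to $(A^\top A)^{-1}$. It follows that $\Psi\ge(1+3J/(\kappa\alpha^2))^{-r}$ along the whole branch. By (8), the branch cannot take $J$ steps, so it ends at a listed node. ∎

Put $c=2^{t/2+1}$, so that $\|\hat Da\|\le c\|a\|_1$. Take $\alpha=\epsilon/(C_0B^2)$ for a large constant $C_0$, and let $\alpha_0$ be given by Lemma 2. Choose $n$ so that the event of Sec. C holds with $\nu\le\alpha_0/2$ and probability at least $1-\beta/2$.

Take an $\alpha_0/2$-net of $\Lambda$ in the $\ell_1$ norm, of size at most $(5/\alpha_0)^p$. For each net point $a$, apply Lemma 2 to $T=\hat Da/c$. For each listed $A$, minimize $R_{\hat P^a}$ over $\mathcal F_{2B}(A)$. This produces $L$ candidate predictors without using target labels, where $\log L\le\operatorname{poly}(r,p,\log(B/\epsilon))$.

Let $f^*$ minimize $R_Q$ over $\mathcal F_B(V^*)$, and let $a$ be the net point nearest to $q$. Then
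$$\|\Gamma(\Pi_{V^*})\hat Da\|\le2\nu+c\alpha_0/2\le c\alpha_0 .$$
So some listed $A$ satisfies $\|\Gamma(A)Da\|\le c\alpha+2\nu$ and $\mathcal F_B(V^*)\subseteq\mathcal F_{2B}(A)$.

We have $R_{P^q}(f^*)=R_Q(f^*)$, and the loss of $f^*$ is $O(B^2)$ on the unit ball. Eq. (7), with $2B$ in place of $B$, shows that the corresponding candidate has target risk at most
$$4R_Q(f^*)+O(B^2\alpha)\le4R_Q(f^*)+\epsilon/4 .$$

Project the output of each candidate onto the probability simplex. This does not increase its loss, and it places the loss in $[0,2]$. Given $\ell$ labeled target samples, Bernstein's inequality and a union bound show that, with probability at least $1-\beta/2$, all candidates satisfy
$$|\hat R_Q-R_Q|\le R_Q/9+O\big(\log(4L/\beta)/\ell\big).$$
The empirical minimizer therefore has risk at most $\frac54\big(4R_Q(f^*)+\epsilon/4\big)+O(\log(4L/\beta)/\ell)$. Taking $\ell=O(\log(4L/\beta)/\epsilon)$ completes the proof. ∎

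### E. Proof of Theorem 5

We use three known gap problems. The first two are NP-hard for every constant $c>1$.

1. *Nearest codeword* [22]. Given a linear code $\mathcal C\subseteq\mathbb F_2^N$, a word $z$ and an integer $r\ge1$, distinguish $\operatorname{dist}(z,\mathcal C)\le r$ (YES) from $\operatorname{dist}(z,\mathcal C)>cr$ (NO).
2. *Set cover* (Bellare, Goldwasser, Lund and Russell, as stated in [22]). Distinguish set systems with an exact cover by $r$ sets from those in which every cover has at least $cr$ sets.
3. *Vertex cover in $t$-uniform hypergraphs.* Approximating the minimum size is NP-hard within $t-1-\eta$ for $t\ge3$ [23]. Under the unique games conjecture, it is NP-hard within $t-\eta$ for $t\ge2$ [24].

**(a)** Given a nearest codeword instance and $y\in\mathbb F_2$, define a *block with label $y$* as $(\omega,\omega+b)\in\{0,1\}^{2N}$. Here $\omega$ is uniform on $\mathbb F_2^N$, and $b$ is independent and uniform on $yz+\mathcal C$.

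Take two instances, exactly one of which is YES. Repeating coordinates makes their values of $r$ equal. In the source, $Y$ is uniform, and $X$ consists of one block for each instance, drawn independently with label $Y$. In the target marginal, the two blocks carry opposite labels, the first being uniform. Both distributions can be sampled efficiently. Define the true target label to be the label of the NO block.

In the YES instance, $z+\mathcal C$ contains a word of weight at most $r$. Flipping the corresponding coordinates in the second half of a block with label $y$ produces a block with label $y+1$. Hence the target satisfies rank-$r$ GLS.

Next we bound $\mathcal E_{Cr}$. Let $\operatorname{codim}V\le Cr$. The Bayes classifier on $V$ can err only if $X+u$ lies in the support of the other class for some $u\in V^\perp\cap\{0,\pm1\}^d$. There are at most $3^{Cr}$ such vectors $u$, because some $\dim V^\perp$ coordinates determine a vector of $V^\perp$.

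To change the label of the NO block, $u$ must be nonzero on more than $cr$ of its coordinate pairs $(\omega_i,\omega_i+b_i)$. Choose one nonzero coordinate of $u$ in each such pair. The corresponding coordinates of $X$ are independent uniform bits, and the requirement $X+u\in\{0,1\}^d$ fixes all of them. With $c=2C+1$, this gives
$$\mathcal E_{Cr}\le3^{Cr}2^{-cr}\le2^{-r}.$$

A classifier with target error at most $1/3$ agrees with the label of the NO block with probability at least $2/3$. It agrees with the label of the YES block with probability at most $1/3$. We generate both labels ourselves, so sampling reveals which instance is YES. Repetition makes the failure probability exponentially small.

We finish with Selman's argument [26]. Given a formula, reduce its two restrictions on one variable to nearest codeword instances. Run the procedure above with a polynomial time limit, keep the selected restriction, and repeat. With high probability, a satisfiable formula stays satisfiable at every step, since either choice is correct when both restrictions are satisfiable. Checking the final assignment gives $\mathrm{NP}=\mathrm{RP}$.

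**(b)** Vertex cover was used for the exact slice rank problem in [25]. We need a version that tolerates error. Given a $t$-uniform hypergraph on $[d]$, create one class for each edge $e$. Consider the vectors with entries $\pm1$ on $e$ and $0$ elsewhere. Let $P_e$ be uniform on those whose signs have product $+1$, and $Q_e$ on those with product $-1$.

Erasing any coordinate of $e$ makes $P_e$ and $Q_e$ equal. A vertex cover of size $r$ therefore gives rank-$r$ GLS.

Conversely, let $V$ have codimension $m<d$ and basis matrix $O$. Choose a set $\mathcal I$ of $d-m$ rows that maximizes $|\det O_{\mathcal I}|$. By Cramer's rule, the entries of $OO_{\mathcal I}^{-1}$ lie in $[-1,1]$.

Suppose that an edge $e$ is contained in $\mathcal I$. Summing the columns of $OO_{\mathcal I}^{-1}$ indexed by $e$ gives a vector $v\in V$ with $v_i=1$ on $e$ and $\|v\|\le t\sqrt d$. Among monomials of degree $t$, only $\prod_{i\in e}x_i$ distinguishes $P_e$ from $Q_e$. Therefore
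$$\mathbb E_{P_e}(v^\top X)^t-\mathbb E_{Q_e}(v^\top X)^t=2\,t!,$$
and $\operatorname{MMD}_V(P_e,Q_e)>(t\sqrt d)^{-t}$.

Hence, if $V$ meets the stated tolerance, the complement of $\mathcal I$ is a vertex cover of size $m$. Such a cover also exists trivially when $m=d$. Running an alignment algorithm for each $r$ and checking its output would thus approximate the minimum cover size within the stated factor.

**(c)** Take a set cover instance with sets $S_1,\dots,S_k$ and $c=C+1$. Use the classes $0,1,\dots,k$. Form the following linear functions of the prior $a$:

- one function $ka_j$ for each set $S_j$;
- $\lceil cr\rceil$ copies of $\sum_{j:\,u\in S_j}ka_j-\sum_ya_y$ for each element $u$.

List them as $\ell_i(a)=\sum_yc_{iy}a_y$ for $i\in[d]$. Then $|c_{iy}|\le k\le d$.

Let $P_y$ put mass $(k+c_{iy})/(4kd)$ on each of $\pm e_i$, and let $Q_X$ put mass $1/(4d)$ on each of $\pm e_i$. All remaining mass is at the origin. The second moment matrices of $P_X^a$ and $Q_X$ differ by $\operatorname{diag}(\ell_i(a))/(2kd)$.

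Suppose that there is an exact cover by $r$ sets. Put $a_j=1/k$ on these sets and give the remaining mass to class $0$. Only $r$ of the values $\ell_i(a)$ are nonzero. Erasing those coordinates makes $P_X^a$ and $Q_X$ equal. Labeling $Q_X$ by the posterior of $P^a$ on the remaining coordinates gives a target in $\mathcal Q_r$.

Now suppose that every cover has at least $cr$ sets, and fix any prior $a$. If some element function has absolute value at least $1/2$, so do all its copies. Otherwise, the sets with $ka_j>1/(2k)$ form a cover. In both cases, at least $cr$ of the values $\ell_i(a)$ have a common sign and absolute value at least $1/(2k)$.

Any $V$ of codimension at most $Cr$ contains a unit vector $v$ supported on these coordinates. Testing with $(v^\top x)^2$ gives
$$\operatorname{MMD}_V(Q_X,P_X^a)\ge\frac1{4k^2d}>\frac1{5d^3}.$$
An algorithm for the stated problem would therefore distinguish the two cases. ∎

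### F. Proof of Proposition 1

**(a)** For $j\in[d]$, let $Q^{(j)}$ be the law of $(Y(e_i-e_j)/2,\,Y)$, where $Y$ and $i$ are independent and uniform. This target satisfies GLS with $V^*=e_j^\perp$. Now draw $j$ uniformly as well. The map $(i,j,Y)\mapsto(j,i,-Y)$ preserves the law of $(i,j,Y)$ and the value of $X$, and it flips the label. Every fixed classifier therefore has average error $1/2$ over $j$.

**(b)** Let $\operatorname{codim}V\le m$, and put $\Omega=I-\Pi_V$ and $\psi(x)=8\sum_i(e_i^\top\Pi_Vx)^3$. Then
$$\psi(ye_j/2)=y\Big((1-\Omega_{jj})^3-\sum_{i\ne j}\Omega_{ij}^3\Big).$$
Since $\sum_i|\Omega_{ij}|^3\le\sum_i\Omega_{ij}^2=\Omega_{jj}$, we have $|\psi(ye_j/2)-y|\le4\Omega_{jj}$.

The predictor $f=\big(\frac{1+\psi}2,\frac{1-\psi}2\big)$ has squared coefficient norm at most $(1+64d)/2\le36d$, so $f\in\mathcal F_B(V)$. Its loss is $(\psi-y)^2/2$. On either class, its risk is at most
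$$\frac8d\sum_j\Omega_{jj}^2\le\frac8d\operatorname{tr}\Omega\le\frac{8m}d .\qquad∎$$
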